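# The Price of Locality in Min-Max Correlation Clustering with Random Partial Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Delete each edge of a complete signed graph independently with probability $q$. Rao K.N. et al. (2026) cluster the remaining graph with $O(1/(1-q))\cdot d$ disagreements per vertex, where $d$ is at least the min-max optimum and at least a constant times $\log n$. Given $d$, their algorithm is local: each vertex explores a constant number of hops along positive edges.

We show that their factor is optimal for such algorithms, even with $o(\log n)$ hops when $q$ is fixed. More generally, suppose that $d/(1-q)\le n^{1/30}$. For every factor $\rho$ between a large constant and a small constant times $1/(1-q)$, we prove that $\Theta(\log n/\log\rho)$ hops are necessary and sufficient.

The lower bound does not extend to polynomial time. For every $q$, we obtain cost $O(\mathrm{OPT}+\log n)$ with high probability, with a constant independent of $q$.

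## 1 Introduction

In correlation clustering, each edge of a graph carries a sign, and we seek a partition of the vertices. A *disagreement* is a positive edge between two clusters or a negative edge inside one. The *min-max* objective is the largest number of disagreements at a vertex. It has a 3-approximation on complete graphs (Cao, Roche, and Su 2025) and an $O(\sqrt n)$-approximation on general graphs (Charikar, Gupta, and Schwartz 2017).

Rao K.N., Schlöter, Davies, Ouchene, and Nazari (2026) proposed a model between these two cases. An arbitrary complete signed graph $G$ is fixed, and the input $G'\sim\mathcal S_q(G)$ retains each edge independently with probability $p=1-q>0$. Their algorithm compares positive neighborhoods in $G'$. With high probability, its cost is
$$O(1/p)\cdot\max\{\log n,\ \mathrm{OPT}_\infty(G')\}.$$

We ask whether the factor $1/p$ is necessary. The answer depends on how far from a vertex the algorithm may look.

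### 1.1 Our contribution

Throughout, $n$ is sufficiently large and $d_0=\lceil c_0\ln n\rceil$ for a large absolute constant $c_0$. Algorithms know $n$ and $q$. *With high probability* means with probability at least $1-1/n$.

**Definition 1.** In an algorithm of *radius* $r$, the vertices have distinct identifiers in $[n]$ and share an integer $d$ and a random string. Each vertex reads the positive and negative adjacency lists, in $G'$, of all vertices within $r$ positive edges of it. It then outputs the name of its cluster. Computation is unrestricted.

The algorithm has *ratio $\rho$ at scale $d$* if, for every $G$,
$$\Pr\big[\mathrm{OPT}_\infty(G')\le d\text{ and the output costs more than }\rho d\big]\le 1/100 .$$

Measuring distance along positive edges is the usual convention in distributed correlation clustering. For fixed $q$, two hops along edges of both signs would reveal the whole input.

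The algorithm of Rao K.N. et al. has ratio $9/p$ at every scale $d\ge d_0$, and it can be run with radius 4. Indeed, their analysis shows that each non-singleton cluster consists of a high-degree vertex and the vertices that share more than $2d$ positive neighbors with it.

**A lower bound for local algorithms.** Improving this ratio by a large enough constant makes the radius jump.

**Theorem 1.** *Let $d\ge d_0$, $d/p\le n^{1/30}$ and $2\le\rho\le 1/(5000p)$. Every algorithm with ratio $\rho$ at scale $d$ has radius greater than*
$$\frac{\ln n}{2\ln(5000\rho)}.$$

The hard instance is a blown-up tree in which high-degree vertices compete for low-degree neighbors. A good clustering settles these conflicts in favor of the vertex nearer the root. A local algorithm cannot tell where the root is.

**A matching upper bound.** The radius in Theorem 1 has the right order for every sufficiently large $\rho$.

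**Theorem 2.** *There is an absolute constant $\rho_0$ such that, for all $q$, all $d\ge d_0$ and all $\rho_0\le\rho\le n$, some deterministic algorithm of radius $O(\log n/\log\rho)$ has ratio $\rho$ at scale $d$.*

The same algorithm has a polynomial time implementation, which removes the factor $1/p$ from the guarantee of Rao K.N. et al.

**Theorem 3.** *There is a deterministic polynomial time algorithm that, given $G'\sim\mathcal S_q(G)$ but not $G$, returns with high probability a clustering of cost $O(\mathrm{OPT}_\infty(G')+\log n)$. The hidden constant is absolute, and $q$ may depend on $n$.*

The proof shows that large optimal clusters are determined by $G$ and can be recovered exactly. The remaining positive edges form a forest, apart from a subgraph of low maximum degree.

**Access only to $G$.** Rao K.N. et al. also consider choosing a clustering before the deletions are revealed, and they analyze this for the total number of disagreements. For the min-max objective, the tight factor is again $1/p$.

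**Theorem 4.** *Given only $G$, a polynomial time algorithm achieves cost $O(1/p)\cdot(\mathrm{OPT}_\infty(G')+\log n)$ on $G'$ with high probability. For fixed $q$ and $n\to\infty$, no algorithm given only $G$ can replace $O(1/p)$ by a constant smaller than $1/(2p)$.*

We have not optimized constants. We leave open whether the additive $\log n$ in Theorem 3 can be removed.

### 1.2 Related work

The closest work is that of Rao K.N. et al. (2026), which builds on the 4-approximation for complete graphs by Heidrich, Irmai, and Andres (2024). We know of no earlier lower bound for the min-max objective that grows with $1/p$ in this model. Makarychev, Makarychev, and Vijayaraghavan (2015) study a different semi-random model, with an arbitrary graph and random noise on a planted clustering.

Our proofs borrow several ideas:

- The trimming argument in Section 2 is a finite version of one used for invariant percolation (Häggström 1997; Benjamini et al. 1999).
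- Peeling in parallel rounds, and the obstacle that trees pose to it, are familiar from distributed forest decomposition (Linial 1992; Barenboim and Elkin 2010).
- We locate expanders with a semidefinite program, as in semi-random partitioning (Makarychev, Makarychev, and Vijayaraghavan 2012). We then correct them by repeated voting, as do Alon and Kahale (1997).
- Detaching the heaviest children of a tree vertex goes back to Kundu and Misra (1977).

### 1.3 Preliminaries

We write $N_G^+(v)$ and $N_G^-(v)$ for the positive and negative neighborhoods of $v$ in $G$. An edge *survives* if it belongs to $G'$. Let $P$ be the graph of surviving positive edges, and let $\Gamma$ be the unsigned graph of all surviving edges. The surviving negative edges are independent of $P$. Costs are min-max costs, taken in $G'$ unless stated otherwise. We put $s=d/p$.

Let $Y$ be a sum of independent indicators with mean $\mu$. Since $\mathbb E e^{Y}\le e^{2\mu}$ and $\mathbb E e^{-Y}\le e^{-\mu/2}$, we have
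$$\Pr[Y\ge2\mu+z]\le e^{-z},\qquad \Pr[Y\le\mu/2-z]\le e^{-z}.\tag{1}$$

We also use the matrix Chernoff bound (Tropp 2012). Consider independent positive semidefinite matrices of dimension at most $n$ and norm at most 2, whose sum has expectation $\mu I$. For $0<\varepsilon\le1$, all eigenvalues of the sum lie in $(1\pm\varepsilon)\mu$, except with probability $2ne^{-\varepsilon^2\mu/6}$.

## 2 Lower Bound for Local Algorithms

In this section we prove Theorem 1. Suppose that an algorithm has ratio $\rho$ at scale $d$ and radius $r\le\ln n/(2\ln(5000\rho))$.

### 2.1 The instance

Set
$$B=\lceil4000\rho\rceil,\quad a=\Big\lceil\frac{20}{pB}\Big\rceil,\quad m=\Big\lfloor\frac s{100}\Big\rfloor,\quad \delta=pm,\quad t=\lceil20\rho s\rceil,\quad \ell=2\lceil2\log_Bt\rceil .$$
The assumptions give
$$8000\le B\le 1/p,\qquad 20/B\le pa\le21/B,\qquad d/200\le\delta\le d/100 .$$

Take the full rooted tree of depth $r+\ell+3$ in which every internal node has degree $B$. Replace each node at even depth by a group of $a$ vertices, called *hubs*. Replace each node at odd depth by a group of $m$ vertices, called *clients*. Two vertices are joined positively in $G$ exactly when their groups are adjacent in the tree.

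We have $B\le s$ and $t\le s^2$, so $B^\ell\le t^4B^2\le s^{10}$. Also $B^r\le\sqrt n$. The number of vertices is therefore at most
$$2sB^{r+\ell+3}\le s^{15}\sqrt n\le n.$$
Add vertices with only negative edges until there are $n$. Assign the identifiers by a uniformly random bijection.

**Lemma 1.** *With probability at least $1-n^{-3}$, the following all hold.*

1. *Every hub has at most $3\delta$ surviving edges to each adjacent group.*
2. *$\mathrm{OPT}_\infty(G')\le d$.*
3. *Every clustering with a cluster of size at least $t$ costs more than $\rho d$.*

*Proof.* The first property follows from (1) with $z=\delta$ and a union bound.

For the second, start one cluster at each hub. A client with a surviving edge to its parent group joins one such neighbor. All other vertices are singletons.

These clusters depend only on $P$, and they have size at most $1+3B\delta\le4\delta/p$. Given $P$, the negative disagreements at a vertex thus have mean at most $4\delta$.

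A client has expected positive degree at most $Bap\le21$. A hub loses two kinds of positive edges:

- Edges to its parent group. Their expected number is at most $\delta$.
- Edges to clients in child groups that have a second surviving edge to the hub's group. These events are independent across clients, and their expected number is at most $Bm\cdot p\cdot pa\le21\delta$.

By (1) with $z=\delta$ and a union bound, every vertex has at most $9\delta+45\delta\le d$ disagreements.

For the third property, note that the positive edges of $G$ form a bipartite graph. Any $t$ vertices therefore span at least $t^2/5$ negative edges of $G$. Except with probability $e^{-dt}$, more than $pt^2/10-dt\ge\rho dt$ of these survive. Take a union bound over the at most $n^t$ sets. ∎

Let $\mathcal E$ be the event of Lemma 1. The algorithm's guarantee holds for every assignment of identifiers, so
$$\Pr[\mathcal E\text{ and the output costs more than }\rho d]\le1/100.\tag{2}$$

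### 2.2 Trimming the output

Let $Q_0$ consist of the edges of $P$ that lie inside clusters of the output. Call a client *weak in $Q_j$* if its edges in $Q_j$ reach at most one group. Call a hub *weak in $Q_j$* if its edges in $Q_j$ reach at most $B/20$ groups.

For $0\le j<\ell$, obtain $Q_{j+1}$ by letting every vertex that is weak in $Q_j$ *discard* all its edges. A vertex discards edges in at most one round, since it has none afterwards. Fix a hub $h$ in the root group.

**Lemma 2.** *If $h$ has an edge in $Q_\ell$, then its cluster has at least $t$ vertices.*

*Proof.* Consider a hub with an edge in $Q_j$, where $j\ge2$. It is not weak in $Q_{j-1}$, so it has edges of $Q_{j-1}$ into at least $B/20-1\ge\sqrt B$ child groups. The clients at the ends of these edges are not weak in $Q_{j-2}$. Each therefore has an edge of $Q_{j-2}$ into one of its own child groups.

Starting from $h$ and repeating this step $\ell/2$ times, we reach at least $B^{\ell/4}\ge t$ distinct groups along edges of $Q_0$. ∎

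The next lemma is the only place where locality is used.

**Lemma 3.** *Let $x$ belong to a group of depth 0 or 1. Each of the events "$e\in P\setminus Q_0$" and "$x$ discards $e$" has the same probability for all positive edges $e$ of $G$ at $x$.*

*Proof.* Let $W$ be the union of the groups within tree distance $r+\ell+1$ of the group of $x$. The events are determined by the shared random string and by the identifiers and adjacency lists of the vertices in $W$.

The tree ball of radius $r+\ell+2$ around the group of $x$ is a full $B$-regular ball. Given positive edges $xy$ and $xy'$, take an automorphism of this ball that fixes its center and maps the group of $y$ to that of $y'$. It preserves group sizes. Hence it lifts to a permutation $\pi$ of the vertices that fixes $x$, sends $y$ to $y'$, and is the identity outside the ball.

The permutation $\pi$ preserves $W$ and the sign of every pair with an endpoint in $W$. Applying it to the identifiers and the survival indicators preserves their joint distribution. It also carries each event for $xy$ to the corresponding event for $xy'$. ∎

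*Proof of Theorem 1.* Fix a positive edge $e=hw$ of $G$. It survives with probability $p$. We bound the three ways in which it can survive and still be missing from $Q_\ell$. The complement of $\mathcal E$ contributes $o(1)$ to every expected degree below.

**Step 1: The algorithm cuts $e$.** By (2) and Lemma 1, the expected number of edges of $P\setminus Q_0$ at $h$ is at most $\rho d+0.03B\delta+o(1)$. Since $\rho d\le0.05B\delta$, this is at most $0.1B\delta$. There are $Bm$ positive edges of $G$ at $h$, so Lemma 3 gives
$$\Pr[e\in P\setminus Q_0]\le0.1p.$$

**Step 2: The hub discards $e$.** On $\mathcal E$, the hub $h$ discards at most $(B/20)\cdot3\delta$ edges in total. Its expected number of discarded edges is thus at most $0.2B\delta$. By Lemma 3, it discards $e$ with probability at most $0.2p$.

**Step 3: The client discards $e$.** Let $k_1,\dots,k_B$ count the surviving edges from $w$ to its adjacent groups. The number of edges that $w$ discards is at most
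$$\max_i k_i\le1+\sum_i\binom{k_i}2 .$$
The right side has expectation at most $1+B(pa)^2/2\le2$. By Lemma 3, $w$ discards $e$ with probability at most $2/(Ba)\le0.1p$.

**Step 4: The contradiction.** We conclude that $\Pr[e\in Q_\ell]\ge0.6p$. Summing over $e$, the expected degree of $h$ in $Q_\ell$ is at least $0.6B\delta$.

On the other hand, this degree is at most $3B\delta$ on $\mathcal E$. By Lemmas 1 and 2, it is zero if $\mathcal E$ holds and the output costs at most $\rho d$. By (2), its expectation is at most $0.03B\delta+o(1)$. This is a contradiction. ∎

## 3 Upper Bounds for Every Deletion Probability

We now prove Theorems 2 and 3. Fix an integer $d\ge d_0$ and a parameter $2\le\lambda\le n$. Put $K=10^4$ and $\sigma=K\lambda s$.

**Definition 2.** The *conflict set* of a vertex $v$ with respect to a set $T$ is
$$D_T(v)=\begin{cases}(N_G^-(v)\cap T)\cup(N_G^+(v)\setminus T)&\text{if }v\in T,\\ N_G^+(v)\cap T&\text{if }v\notin T.\end{cases}$$
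The set $T$ is *$k$-valid in $G$* if $|D_T(v)|\le k$ for all $v$. It is *$k$-valid in $G'$* if every $v$ has at most $k$ surviving edges to $D_T(v)$.

**Definition 3.** Let $U\subseteq R\subseteq V$, and let $uw$ be an edge of $P[R]$ with $u\in U$. Then $w$ is a *private* neighbor of $u$ with respect to $U$ if $w\notin U$ and $u$ is the only $P$-neighbor of $w$ in $U$. Otherwise it is a *contested* neighbor.

> **Algorithm 1.** Input: $G'$, $q$, $d$, $\lambda$.
>
> **Step 1: Extract large clusters.** Output every set of size at least $\sigma$ that is $d$-valid in $G'$. Let $R$ be the set of remaining vertices.
>
> **Step 2: Build a forest.** Start with $U=R$. In each round, simultaneously remove from $U$ all vertices with at most $250\lambda p\sigma$ contested neighbors. A removed vertex takes its private neighbors as its children. Both notions refer to $U$ at the start of the round.
>
> **Step 3: Prune the forest.** Working upwards, detach from each vertex its $d$ heaviest children, or all of them if there are fewer. The weight of a vertex is one plus the total weight of the children that it keeps. Output the resulting trees as clusters.

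### 3.1 Properties of the sample

For each vertex $w$, define $S_0(w)=N_G^+(w)\cup\{w\}$ and
$$S_{i+1}(w)=\{v:\ |N_G^+(v)\cap S_i(w)|>|N_G^-(v)\cap S_i(w)|\}.$$
Let $\mathcal F=\{S_i(w):w\in V,\ 0\le i\le n\}$. This family has at most $2n^2$ members and depends only on $G$.

For a nonempty set $U$ and a vertex $w\notin U$, let $Y_w(U)$ be the number of $P$-neighbors of $w$ in $U$. We write $x_+=\max\{x,0\}$.

**Lemma 4.** *With probability at least $1-n^{-4}$, the following all hold.*

* **(E1)** *Every set $X$ spans at most $p|X|^2+d|X|$ edges of $\Gamma$.*
* **(E2)** *Let $S\in\mathcal F$ and $v\in V$. Let $A$ be one of $N_G^\pm(v)\cap S$, $S\setminus\{v\}$, $D_S(v)$ and $N_G^+(v)$. Then $v$ has between $p|A|/2-d$ and $2p|A|+d$ surviving edges to $A$.*
* **(E3)** *For $S\in\mathcal F$ with $|S|\ge Ks$, the Laplacian eigenvalues of $\Gamma[S]$ on $\mathbf 1^\perp$ lie in $p|S|\pm\sqrt{dp|S|}$.*
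* **(E4)** *For any set $T$, let $b(T)$ count the positive edges of $G$ leaving $T$ and the negative edges of $G$ inside $T$. At least $p\,b(T)/2-d|T|$ of them survive.*
* **(E5)** *For any nonempty $U$, put $L=\lceil60p|U|\rceil$ and $\theta=p|U|/L$. Then*
$$\sum_{w\notin U}(Y_w(U)-L)_+\le30\theta\sum_{w\notin U}Y_w(U)+2d|U|.$$

*Proof.* By (1), a fixed set of size $k\ge1$ violates (E1) or (E4) with probability at most $2e^{-dk}$. There are at most $n^k$ such sets. Each of the $O(n^3)$ conditions in (E2) fails with probability at most $2e^{-d}$.

For (E3), apply the matrix Chernoff bound to the Laplacians of the single edges, restricted to $\mathbf 1^\perp$. Each set fails with probability at most $2ne^{-d/6}$.

For (E5), fix $U$. The variables $Y_w=Y_w(U)$ are independent binomials with means $\mu_w\le\theta L$, and $\theta\le1/60$. For $i\ge L\ge1$,
$$\Pr[Y_w=i+1]\le\frac{\mu_w^{i+1}}{i!}\le\mu_w(e\theta)^i .$$
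It follows that
$$\mathbb E\,e^{(Y_w-L)_+}\le1+\mu_w\sum_{i\ge1}(e^2\theta)^i\le e^{15\theta\mu_w}.$$
Let $\mu=\sum_w\mu_w$. By Markov's inequality and (1), except with probability $2e^{-d|U|}$ we have
$$\sum_w(Y_w-L)_+\le15\theta\mu+d|U|\qquad\text{and}\qquad\mu\le2\sum_wY_w+2d|U|.$$
Together these give (E5). A union bound finishes the proof. ∎

In Sections 3.2 and 3.3, we assume (E1)–(E5) and fix a clustering $\mathcal C^*$ of cost at most $d$.

### 3.2 Large clusters

**Lemma 5.** *Let $t\ge Ks$ and $|X|\le t/200$. At most $|X|/2$ vertices have $pt/10$ or more $\Gamma$-neighbors in $X$.*

*Proof.* We may assume that $X\ne\emptyset$. If the claim fails, choose a set $X'$ of such vertices with $|X|/2<|X'|\le|X|$. Then $X\cup X'$ spans more than $pt|X|/40$ edges. But (E1) bounds this number by
$$4p|X|^2+2d|X|\le pt|X|\,(1/50+2/K)<pt|X|/40.\qquad∎$$

**Lemma 6.** *For a set $T$ of size $t\ge Ks$, the following are equivalent:*

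* *(a) $T\in\mathcal C^*$;*
* *(b) $T$ is $d$-valid in $G'$;*
* *(c) $T\in\mathcal F$, and $T$ is $4s$-valid in $G$.*

*Proof.* It is immediate that (a) implies (b).

**(b) implies (c).** By (E4), $b(T)\le4st$. Hence some $w\in T$ has
$$|S_0(w)\triangle T|=|D_T(w)|\le8s\le t/200 .$$
Write $S_i=S_i(w)$ and $X_i=S_i\triangle T$, and suppose that $|X_i|\le t/200$.

A vertex of $S_{i+1}\setminus T$ has at least $0.49t$ positive edges of $G$ into $S_i$. By (E2), at least $0.24pt-d$ of them survive. By validity, at most $d$ of the survivors end in $T$. So the vertex has at least $pt/10$ $\Gamma$-neighbors in $X_i$. The same holds for a vertex of $T\setminus S_{i+1}$, using negative edges.

Lemma 5 gives $|X_{i+1}|\le|X_i|/2$. Thus $T=S_n\in\mathcal F$. Applying (E2) to $D_T(v)$ now gives $|D_T(v)|\le4s$ for all $v$.

**(c) implies (a).** By (E2), $T$ is $9d$-valid in $G'$. We claim that every set $S$ that is $9d$-valid in $G'$ either contains $T$ or is disjoint from it.

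Otherwise, let $A$ be the smaller of $T\cap S$ and $T\setminus S$. By (E3), at least $pt|A|/4$ edges of $\Gamma$ join $A$ to $T\setminus A$. At most $9d|A|$ of them are positive, by the validity of $S$. At most $9d|A|$ are negative, by the validity of $T$. This contradicts $pt\ge Kd$.

The claim shows that $T\subseteq S$ for some $S\in\mathcal C^*$. This set $S$ satisfies (a), and hence (c). The claim with the two roles exchanged gives $S\subseteq T$. ∎

So Step 1 outputs exactly the clusters of $\mathcal C^*$ of size at least $\sigma$. The next two lemmas show how to find them, first locally and then efficiently.

**Lemma 7.** *If $T\in\mathcal C^*$ has size $t\ge\sigma$, then $P[T]$ has diameter at most $2\log_\lambda n+1$.*

*Proof.* Let $\mathcal L$ be the Laplacian of $P[T]$. It differs from that of $\Gamma[T]$ by at most $2d$ in norm. The matrix $M=I-\mathcal L/(pt)$ fixes $\mathbf 1$. By Lemma 6 and (E3), its norm on $\mathbf 1^\perp$ is at most
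$$\frac{\sqrt{dpt}+2d}{pt}\le\lambda^{-1/2}.$$
For $k>2\log_\lambda n$, every entry of $M^k$ is therefore at least $1/t-\lambda^{-k/2}>0$. The off-diagonal entries of $M$ vanish outside $P[T]$, so all distances are at most $k$. ∎

**Lemma 8.** *Step 1 can be carried out in polynomial time.*

*Proof.* Find unit vectors $x_v$ with nonnegative inner products such that, for every $v$,
$$\sum_{u\in N^+_{G'}(v)}(1-\langle x_u,x_v\rangle)+\sum_{u\in N^-_{G'}(v)}\langle x_u,x_v\rangle\le d.\tag{3}$$
This semidefinite program is feasible because of $\mathcal C^*$. The estimates below have enough slack to absorb an inverse polynomial error in its solution.

For each vertex $w$, start from the ball $A=\{v:\|x_v-x_w\|\le1/2\}$. Then, $n$ times, replace $A$ by the set of vertices with more surviving positive than negative edges into $A$. Keep the final set if it has size at least $\sigma$ and is $d$-valid in $G'$.

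We show that every $T\in\mathcal C^*$ of size $t\ge\sigma$ is found. By Lemma 6 and (E2), every vertex $v$ has at least $0.4pt$ surviving edges into $T$. All but $d$ of them are positive if $v\in T$, and all but $d$ are negative if $v\notin T$.

**Step 1: Some ball is close to $T$.** Consider $\sum_{uv\in\Gamma[T]}\|x_u-x_v\|^2$. The positive edges contribute at most $dt$, by (3). There are at most $dt/2$ negative edges, and each contributes at most 2.

Let $\bar x$ be the mean of the vectors of $T$. By (E3),
$$\sum_{v\in T}\|x_v-\bar x\|^2\le\frac{2dt}{pt/2}=4s.$$
Hence some $w\in T$ has $\sum_{v\in T}\|x_v-x_w\|^2\le8s$. Its ball satisfies $|T\setminus A|\le32s$.

Any two vectors in the ball have inner product at least $1/2$. By (3), a vertex of $A\setminus T$ has at most $2d$ surviving negative edges into $A$. It therefore has at least $0.4pt-3d\ge pt/10$ into $T\setminus A$. Lemma 5 gives $|A\setminus T|\le16s$, so $|A\triangle T|\le48s<t/200$.

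**Step 2: Voting converges to $T$.** A vertex that is placed wrongly by a vote has at least $0.4pt-2d\ge pt/10$ $\Gamma$-neighbors in $A\triangle T$. By Lemma 5, each vote at least halves $|A\triangle T|$. ∎

### 3.3 Small clusters

The set $R$ is a union of clusters of $\mathcal C^*$, each of size less than $\sigma$. Its vertices can have positive degree of order $d/p$, which is why making them singletons loses a factor $1/p$. On average, however, few of their neighbors are contested.

**Lemma 9.** *For every $U\subseteq R$, the numbers of contested neighbors of the vertices of $U$ sum to at most $250p\sigma|U|$.*

*Proof.* First let $U$ be a nonempty subset of one cluster $S\in\mathcal C^*$. Put $u=|U|$, take $L$ and $\theta$ from (E5), and let $Z=\sum_{w\notin U}(Y_w(U)-L)_+$.

At most $du$ edges of $P$ go from $U$ to $V\setminus S$, so
$$\sum_{w\notin U}Y_w(U)\le L\sigma+Z+du .$$
Substitute this into (E5). Since $\theta L=pu$ and $30\theta\le1/2$, we get $Z\le60pu\sigma+5du$. Since $L-1<60pu$, it follows that
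$$\sum_{w\in S\setminus U}(Y_w(U)-1)_+\le(L-1)\sigma+Z\le(120p\sigma+5d)\,u.\tag{4}$$

Now let $U\subseteq R$ be arbitrary. Apply (4) to each set $U\cap S$. Positive edges between different clusters add at most $d|U|$, so
$$\sum_{w\in R\setminus U}(Y_w(U)-1)_+\le(120p\sigma+6d)|U|.$$
A vertex $w\in R\setminus U$ is a contested neighbor of at most $2(Y_w(U)-1)_+$ vertices.

It remains to count neighbors inside $U$. By (E1) for the sets $U\cap S$, and the bound on edges between clusters, they contribute at most $(2p\sigma+3d)|U|$. The total is at most $(242p\sigma+15d)|U|\le250p\sigma|U|$. ∎

**Lemma 10.** *Step 2 empties $U$ within $\log_\lambda n+1$ rounds and builds a forest of depth at most $\log_\lambda n$. Every cluster output in Step 3 has fewer than $\sigma$ vertices.*

*Proof.* By Lemma 9, each round shrinks $U$ by a factor of at least $\lambda$. Children leave $U$ in an earlier round than their parents. When $w$ receives a parent, that parent is its only $P$-neighbor in $U$, and it leaves $U$ in that round. So $w$ never receives a second parent. This proves the first statement.

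For the second, we show by induction that the weight of $v$ is at most the number of its descendants, including $v$, in its own cluster of $\mathcal C^*$. At most $d$ children of $v$ lie in other clusters of $\mathcal C^*$, and the algorithm detaches the $d$ heaviest. Hence the children that it keeps weigh no more in total than the children in the cluster of $v$. Applying the induction hypothesis to the latter completes the proof. ∎

### 3.4 Proofs of the upper bounds

**Lemma 11.** *Except with probability $n^{-3}$, either $\mathrm{OPT}_\infty(G')>d$, or (E1)–(E5) hold and Algorithm 1 returns a clustering of cost at most $300K\lambda^2d$.*

*Proof.* Let $R_G$ be the set of vertices outside all sets of size at least $\sigma$ that satisfy Lemma 6(c). This set does not depend on the deletions. The clusters that Steps 2 and 3 produce from $R_G$ therefore depend only on $P$.

Condition on $P$ and apply (1). Except with probability $ne^{-d}$, every vertex in such a cluster of size less than $\sigma$ has at most $2p\sigma+d$ surviving negative edges inside it.

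Assume this event, (E1)–(E5), and $\mathrm{OPT}_\infty(G')\le d$. By Lemma 6, $R=R_G$, and each vertex outside $R$ has at most $d$ disagreements. By Lemma 10, the disagreements at a vertex of $R$ are among:

- at most $d$ positive edges leaving $R$;
- at most $250\lambda p\sigma$ edges of $P[R]$ that do not lead to its children;
- at most $d$ edges to detached children;
- at most $2p\sigma+d$ negative edges.

Since $p\sigma=K\lambda d$, the total is at most $300K\lambda^2d$. ∎

*Proof of Theorem 2.* Put $\rho_0=1200K$ and $\lambda=\sqrt{\rho/(300K)}$. Then $\lambda\ge2$ and $\log\lambda=\Omega(\log\rho)$. Lemma 11 gives the ratio.

The validity of a set can be checked from the adjacency lists of its members. By Lemma 7, each vertex can therefore perform Step 1 by exhaustive search within radius $2\log_\lambda n+1$. Each round of Step 2 needs two further hops. Step 3 passes weights up the forest and cluster names down it. By Lemma 10, the total radius is $O(\log_\lambda n)$. A vertex that has not finished within this radius outputs its own identifier. ∎

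*Proof of Theorem 3.* Run Algorithm 1 with $\lambda=2$ for every integer $d\in[d_0,d_0+n]$, using Lemma 8 for Step 1. Abandon a run if the program is infeasible, the sets of Step 1 overlap, or Step 2 stalls. Return the cheapest clustering found.

With high probability, Lemma 11 holds for all these values of $d$ at once. One of them is $\max\{d_0,\mathrm{OPT}_\infty(G')\}$. ∎

## 4 Access Only to the Complete Graph

*Proof of Theorem 4.* **Upper bound.** With probability at least $1-n^{-2}$, properties (E1)–(E5) hold for all $d\in[d_0,d_0+n]$. Take $d=\max\{d_0,\mathrm{OPT}_\infty(G')\}$ and an optimal clustering of $G'$. Keep its clusters of size at least $Ks$, and make all other vertices singletons.

By Lemma 6, the kept clusters are $4s$-valid in $G$. Every other vertex has degree at most $Ks+d$ in $P$. By (E2), it has $O(s/p)$ positive neighbors in $G$. Hence $\mathrm{OPT}_\infty(G)=O(d/p^2)$.

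Run the 4-approximation of Heidrich, Irmai, and Andres (2024) on $G$. Its output is independent of the deletions. By (1), with high probability its cost on $G'$ is at most
$$8p\cdot\mathrm{OPT}_\infty(G)+d_0=O(d/p).$$

**Lower bound.** Let the positive edges of $G$ form a spanning star. Suppose that the cluster of the center contains $j$ leaves. The center then has $n-1-j$ disagreements in $G$, and each of those leaves has $j-1$. So some vertex has at least $(n-2)/2$. By a Chernoff bound, any clustering chosen independently of the deletions costs at least $(1-o(1))pn/2$ on $G'$, with high probability.

Once $G'$ is known, we can cluster the center with its surviving neighbors and leave all other vertices alone. This cuts no edge of $P$. With high probability the cluster has $(1+o(1))pn$ vertices, each with at most $(1+o(1))p^2n$ surviving negative edges inside it. Therefore
$$\mathrm{OPT}_\infty(G')+\log n\le(1+o(1))p^2n,$$
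and the factor is at least $(1-o(1))/(2p)$. ∎
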